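# Surge Pricing and Matching Without Forecasts: Worst-Case Limits for Real-Time Ride Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Özkan and Ward (2020) give conditions under which optimal prices keep drivers fully utilized in a time-homogeneous ride-sharing market, and they show that fully utilized drivers can be matched without forecasts. We determine how much of this survives when the market changes over time. We use their fluid model with one customer type per area and same-area offers that are always accepted. The objective is the number of matches, and the benchmark knows the future. Suppose that raising the surge multiplier of an area attracts at most $K$ drivers there per customer lost. If a multiplier affects only its own area, full utilization guarantees exactly $1/(1+K)$ of the benchmark. The best guarantee without forecasts is then the root $c_K$ of $cK/(1+K)+e^{c-1}=1$, which decreases to $0.4328\ldots$ as $K\to\infty$. If supply also responds to other areas' multipliers, within bounds implied by the conditions of Özkan and Ward, the best guarantee is $(2+o(1))/\sqrt K$. With one citywide multiplier and arbitrary monotone responses, it is exactly $0.3178\ldots$. In each case we give hard instances and an explicit policy.

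**Keywords:** ride sharing • surge pricing • dynamic matching • fluid model • competitive ratio

## 1. Introduction

We study a platform that sets prices and matches customers with drivers in a city divided into areas. A customer must be matched on arrival and may refuse a distant driver. A driver waits, but may abandon. A higher surge multiplier brings more drivers and fewer customers. The platform wants to make as many matches as possible over a finite horizon.

For given arrival rates, Özkan and Ward (2020) solve this problem in a large market by means of a continuous linear program (CLP), which needs all future rates. They also find a way around that requirement. A myopic linear program suffices when drivers are fully utilized (their theorem 3), and optimal prices lead to full utilization when parameters are time homogeneous (their lemma 5). Joint pricing and matching with time-varying parameters is left for future research. One might hope that good prices make forecasts unnecessary there too.

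A single area shows the obstacle. Suppose that in the first hour a multiplier $s\in[0,1]$ brings $4s$ drivers and $1-s$ customers. The clearing multiplier $s=1/5$ produces $0.8$ matches and leaves nobody idle. If four customers and no drivers appear in the second hour, it would have been five times better to set $s=1$ and keep the drivers. If nobody appears, $s=1$ produces no matches. A platform without a forecast must therefore decide how many present customers to give up for a reserve of drivers. In a network, it must also decide where to keep the reserve and which part of it to spend first.

### 1.1. Contributions of This Paper

The *competitive ratio* of a class of markets is the largest fraction of the clairvoyant optimum that can be guaranteed from past and present data. Throughout, there is one customer type per area, and same-area offers are accepted. The parameter $K$ bounds the ratio of the price sensitivities of supply and demand in an area.

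**The Exact Ratio for Local Surge Pricing.** When each multiplier affects only its own area, the ratio is the root $c_K$ of
$$\frac{K}{1+K}\,c+e^{c-1}=1 \tag{1}$$
(Theorem 1). Our policy surges above the clearing level in order to create idle drivers, and it allows arbitrary abandonment rates and arbitrary acceptance probabilities between areas. Full utilization guarantees only $1/(1+K)$, even with a perfect forecast (Proposition 1).

**A Square-Root Law for Spillovers.** Özkan and Ward let a multiplier move the supply of other areas, subject to a dominance condition. In their static result, these cross effects are harmless. Without forecasts, they rule out any guarantee independent of $K$: the ratio is $(2+o(1))/\sqrt K$ (Theorem 2).

**The Exact Ratio for a Citywide Multiplier.** With one multiplier, monotone responses, and no bound on sensitivities, the ratio is $\max_{\beta>0}(1-e^{-\beta})/(1+\beta)=0.3178\ldots$ (Theorem 3). It is approached by a price schedule that ignores the supply and demand curves.

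Section 2 gives the model, and Section 3 develops the matching rule shared by our policies. Sections 4 and 5 contain the main results, and Section 6 concludes. Proofs are in the appendices.

### 1.2. Literature Review

The closest work is that of Özkan and Ward (2020), whose example 1 supplies our pricing model. Bimpikis et al. (2019), Özkan (2020), and Varma et al. (2023) study pricing and matching in stationary markets. Kanoria and Qian (2024) control a closed network without knowing its demand rates, which may vary slowly. Ma et al. (2018) treat time-varying markets with complete information. Feng et al. (2022) and Xu (2024) obtain competitive ratios for joint pricing and matching when distributional information is available. Fiat et al. (2018) allow adversarial demand, but their prices move a fixed fleet and their objective is welfare.

Without prices, our problem is a form of online matching, for which the optimal ratio is $1-1/e$ (Karp et al. 1990, Kalyanasundaram and Pruhs 2000, Mehta et al. 2007). Kang et al. (2025) show that such guarantees survive exogenous replenishment when inventories are large. Here the controller chooses the replenishment and pays for it with demand. Wang and Wong (2015) study a related tension, in which an arriving vertex can be matched now or kept for later. Their model has no exchange rate between the two uses. We know of no earlier competitive ratio for the present problem.

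Several of our tools are borrowed. The analysis in Section 3.2 is primal–dual in the manner of Buchbinder et al. (2007) and Devanur et al. (2013), and it reads ranks as prices as in Eden et al. (2021). Lemma 5 uses the triangular instance of Karp et al. (1990). The dependence on the supply–demand balance in Lemma 5 and Corollary 1 appears in Abolhassani et al. (2021). Our contribution is the pricing rules, their coupling with the matching rule, and the constructions that show they cannot be improved.

### 1.3. Notation and Terminology

We write $x^+=\max\{x,0\}$, $a\cdot b$ for the inner product, and $\operatorname{conv}$ for the convex hull. For $K>0$, we put $\kappa:=1/(1+K)$, so that $K\kappa=1-\kappa$. Quantities of drivers and customers are real numbers, except in Lemma 1.

## 2. The Pricing and Matching Model

There are $N$ areas and $T$ periods of unit length. An *instance* $I$ specifies the following data for each period:

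- driver and customer arrival rates $\lambda_i(s),\mu_i(s)\ge0$, continuously differentiable in the multipliers $s\in[0,1]^N$;
- abandonment rates $\theta_i\ge0$;
- the probability $F_{ij}$ that a customer in area $j$ accepts a driver from area $i$, with $F_{ii}=1$.

The *menu* of a period is $\mathcal K:=\operatorname{conv}\{(\lambda(s),\mu(s)):s\in[0,1]^N\}$. A *plan* chooses measurable rates $(\lambda(t),\mu(t))$ in the current menu and offer fractions $x_{ij}(t)\ge0$ with $\sum_i x_{ij}(t)\le1$. It must keep the solution of
$$q_i'(t)=\lambda_i(t)-\theta_i(t)q_i(t)-\sum_j\mu_j(t)F_{ij}(t)x_{ij}(t),\qquad q_i(0)=0, \tag{2}$$
nonnegative. Its value is $\sum_{i,j}\int_0^T\mu_jF_{ij}x_{ij}\,dt$, and $V(I)$ is the supremum of this value. For fixed rates, this is the CLP of Özkan and Ward with unit weights.

A plan is *simple* if it posts actual multipliers $s(t)$ and both $s$ and $x$ are step functions. By Lemma 2 below, simple plans approach $V(I)$.

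### 2.1. Forecast-Free Policies

**Definition 1.** A *forecast-free policy* $\pi$ assigns a plan to each instance so that the decisions in period $\tau$ depend only on $N$, $T$, and the data of periods $1,\dots,\tau$. If $V^\pi(I)$ denotes its value, the competitive ratio of a class $\mathcal I$ is
$$\rho(\mathcal I):=\sup_\pi\ \inf_{I\in\mathcal I:\,V(I)>0}\frac{V^\pi(I)}{V(I)}.$$

The fluid model captures the stochastic one. In the $n$th stochastic system, arrivals have intensities $n\lambda_i(s(t))$ and $n\mu_j(s(t))$, each idle driver abandons at rate $\theta_i$, and offers are accepted independently with probabilities $F_{ij}$. Multipliers and offer probabilities are predictable and may be randomized. Only idle drivers can be offered.

**Lemma 1.** *(1) Fix $n$ and a stochastic policy that uses no data of future periods. Its expected number of matches is $nV^\pi(I)$ for some forecast-free policy $\pi$. (2) Suppose the $n$th system posts the multipliers of a simple plan and makes offers with its probabilities $x_{ij}(t)$, losing the customer if the selected area is empty. Then the number of matches divided by $n$ converges almost surely to the value of the plan.*

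Thus our impossibility results cover randomized and state-dependent policies at every market size. Our policies use simple plans, so their guarantees hold in the large-market limit. Lemmas 1–5 are proved in Appendix A.

### 2.2. Responses to Prices

**Assumption 1 (Sensitivity $K$).** *In every period and area, $\mu_i$ depends only on $s_i$, $\lambda_i(s)=0$ when $s_i=0$, and*
$$0\le\frac{\partial\lambda_i}{\partial s_i}\le-K\frac{\partial\mu_i}{\partial s_i}.$$

Integrating in $s_i$ gives
$$\lambda_i(s)\le K\big(\mu_i(0)-\mu_i(s_i)\big). \tag{3}$$
We consider three classes of instances.

- **Local pricing, $\mathcal L_K$.** Assumption 1 holds, and $\lambda_i$ depends only on $s_i$.
- **Pricing with spillovers, $\mathcal S_K$.** Assumption 1 holds, and
$$\sum_{k\ne i}\Big(\frac{\partial\lambda_k}{\partial s_i}\Big)^+\le-\frac{\partial\mu_i}{\partial s_i}\quad\text{for all }i. \tag{4}$$
- **Citywide pricing, $\mathcal C$.** There is a single multiplier $s\in[0,1]$, every $\lambda_i$ is nondecreasing, and every $\mu_i$ is nonincreasing. Assumption 1 is not imposed.

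**Remark 1.** Conditions (17a)–(17d) of Özkan and Ward require that $\mu_i$ depend only on $s_i$, that $\lambda_i$ vanish at $s_i=0$, and that
$$C_1\le-\frac{\partial\mu_i}{\partial s_i}\le C_2,\qquad 0\le\frac{\partial\lambda_i}{\partial s_i}\le C_2,\qquad \sum_{k\ne i}\Big|\frac{\partial\lambda_k}{\partial s_i}\Big|\le-\frac{\partial\mu_i}{\partial s_i}-C_1 \tag{5}$$
for constants $C_2\ge C_1>0$. These conditions imply Assumption 1 and (4) with $K=C_2/C_1$. Our classes also allow an area to be *inactive* in a period, meaning that both of its rates vanish.

## 3. A Matching Rule Based on Asks

### 3.1. Reduction to Rounds

Fix $\eta\in(0,1)$. Divide each period into equal *rounds*, whose length $\delta$ satisfies $\theta_i\delta\le\eta$ for all $i$. Round $r$ has menu $\mathcal K^r:=\delta\mathcal K$ and survival factors $\sigma_i^r:=e^{-\theta_i\delta}$.

A *discrete plan* chooses driver and customer totals $(A^r,B^r)\in\mathcal K^r$ and offers $Y^r_{ij}\ge0$ with $\sum_iY^r_{ij}\le B^r_j$. Starting from $Q^1=0$, it must satisfy
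$$Z_i^r:=\sum_jF^r_{ij}Y^r_{ij}\le Q_i^r+A_i^r,\qquad Q_i^{r+1}=\sigma_i^r(Q_i^r+A_i^r-Z_i^r).$$
Its value is $\sum_{r,i}Z_i^r$. Let $W$ be the largest such value.

**Lemma 2.** *(1) $V(I)\le e^\eta W$. (2) A discrete plan can be converted, round by round, into a simple plan that has at least $(1-\eta)e^{-\eta}$ times its value.*

Because $\eta$ is arbitrary, it suffices to compete with $W$ in the discrete model. We bound $W$ by duality. Given numbers $p_i^r\in[0,1]$, let $S_i(r,r'):=\prod_{l=r}^{r'-1}\sigma_i^l$ and
$$a_i^r:=\max_{r'\ge r}S_i(r,r')p_i^{r'},\qquad b_j^r:=\max_iF^r_{ij}(1-p_i^r). \tag{6}$$

**Lemma 3.** *The value of any discrete plan is at most $\sum_r(a^r\cdot A^r+b^r\cdot B^r)$.*

### 3.2. The Ask Rule

Each driver in reserve carries a number $u\in[0,1]$, called the *ask*. It is an internal priority, not a payment. Fix $C>1$ and let
$$R(y):=\int_y^1\frac{du}{C-1+u}=\ln\frac{C}{C-1+y}.$$
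A *lot* with size $\ell$ and floor $y$ consists of $\ell R(y)$ drivers, whose asks have density $\ell/(C-1+u)$ on $[y,1]$. The *book* of area $i$ is the measure $\nu_i$ formed by what remains of the lots deposited there.

**Definition 2 (Ask Rule).** In each round, first deposit the new lots. Then serve finitely many *batches* of customers, one after another. For a batch in area $j$ with mass $m$ and reservation value $\omega\ge0$, let
$$D(b):=\sum_{i:F_{ij}>0}\frac{\nu_i\{u:F_{ij}(1-u)>b\}}{F_{ij}},\qquad b^*:=\min\{b\ge\omega:D(b)\le m\}.$$
Match every driver with $F_{ij}(1-u)>b^*$. This takes $D(b^*)$ offers, and the other $m-D(b^*)$ customers are *returned*. After the round, multiply $\nu_i$ by $\sigma_i^r$.

Books have densities, so $D$ is continuous. It vanishes for $b\ge1$, so $b^*$ exists. Let $p_i^r$ be the lowest point of the support of $\nu_i$ at the end of round $r$, with $p_i^r=1$ if the book is empty. Define $a$ and $b$ by (6).

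**Lemma 4.** *If the ask rule makes $X$ matches in total, then*
$$CX+\sum_{\text{batches}}\omega\cdot(\text{mass returned})\ \ge\ \sum_{\text{lots}}\ell\,(a_i^r-y)^++\sum_{\text{batches}}m\max\{\omega,b_j^r\},$$
*where each lot and batch is indexed by its own area and round.*

Given $\beta>0$, the *plain ask rule* takes $C=1/(1-e^{-\beta})$, so that $R(0)=\beta$, and sets all floors and reservation values to zero. Lemma 4 then reads as follows.

**Corollary 1.** *If the plain ask rule receives drivers $z^r$ and customers $B^r$ in round $r$, then*
$$X\ge(1-e^{-\beta})\sum_r\big(a^r\cdot z^r/\beta+b^r\cdot B^r\big).$$

### 3.3. A Limit on All Matching Rules

A *block* is a set $G$ of $h$ areas. For each nonempty $H\subseteq G$, we add a *hub*. This is an area that never has drivers and whose customers accept drivers from $H$ with probability one and from other areas with probability zero.

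A *rush* on $G$ lasts $h$ periods and is determined by an ordering $i_1,\dots,i_h$ of $G$. In its $l$th period, customers arrive only at the hub of $G_l:=\{i_l,\dots,i_h\}$. No drivers arrive in $G$ during a rush. A clairvoyant plan can serve the $l$th period from area $i_l$.

**Lemma 5.** *Consider $h!$ instances that differ only in the ordering of a rush. Suppose a forecast-free policy holds at most $Q$ drivers in $G$ when the rush starts. Suppose also that, for every ordering, it receives at most $D>0$ customers in each period of the rush. Then, for some ordering, it makes at most*
$$hD\big(1-e^{-Q/(hD)}\big)+2D$$
*matches during the rush.*

## 4. An Optimal Policy for Local Surge Pricing

A plan *fully utilizes* drivers if $q\equiv0$. This is condition (15) of Özkan and Ward.

**Proposition 1.** *On $\mathcal L_K$, some forecast-free policy fully utilizes drivers and earns at least $\kappa V(I)$. On some instance in $\mathcal L_K$, no plan that fully utilizes drivers earns more.*

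The left side of (1) increases in $c$, from $1/e$ at $c=0$ to $2-\kappa$ at $c=1$. Hence (1) has a unique root $c_K\in(0,1)$.

**Theorem 1.** *For every $K>0$, $\rho(\mathcal L_K)=c_K$. The upper bound holds even when $\theta=0$, the responses are linear, and $F$ is a fixed zero–one matrix. For $K\ge1$, the hard instances satisfy (5) on the active areas of each period, with $C_1=1$ and $C_2=K$.*

Both results are proved in Appendix B. As $K\to\infty$, $c_K$ decreases to $1-\Omega$, where $\Omega=0.5671\ldots$ solves $\Omega e^\Omega=1$.

**Table 1.** Worst-Case Fraction of the Optimum Under Local Pricing

| $K$ | 1 | 2 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|
| Full utilization | 0.500 | 0.333 | 0.167 | 0.091 | 0 |
| Best without forecasts | 0.625 | 0.547 | 0.484 | 0.459 | 0.433 |

We now describe the policy. Under local pricing, $\mathcal K^r$ is a product of two-dimensional menus $\mathcal K_i^r$. Fix an area and a round, and put $M:=\delta\mu_i(0)$. The number of drivers that can be obtained by giving up $d$ customers is
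$$f(d):=\max\{A:(A,B)\in\mathcal K_i^r,\ B\ge M-d\},\qquad 0\le d\le M.$$
This function is concave and nondecreasing, and $0\le f(d)\le Kd$ by (3).

Choose a piecewise linear interpolant $g$ of $f$, with finitely many pieces, such that $(1-\eta)f\le g\le f$. One is constructed in Appendix B. We regard a piece of length $m$ and slope $k\in[0,K]$ as a *group* of $m$ customers, each of whom can be exchanged for $k$ drivers.

To *clear* a set of customers in a group is to exchange the fraction $1/(1+k)$ of them and match the resulting drivers with the rest. Clearing yields $k/(1+k)$ matches per customer.

**Definition 3 (Reserve Policy).** Run the ask rule with $C=1/c_K$, and treat each group as follows.

1. If $k\ge1-\kappa$, set $y=(1-\kappa)/k$. Exchange the fraction $R(y)$ of the group, and deposit these drivers as a lot with size $mk$ and floor $y$. Clear the rest of the group.
2. If $k<1-\kappa$, submit the group as a batch with reservation value $\omega=Ck/(1+k)$. Clear the customers who are returned.

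For example, if $\lambda_i=Ks_i$ and $\mu_i=1-s_i$, the policy sets $s_i=e^{c_K-1}$. This exceeds $0.567$ for every $K$, whereas the clearing multiplier $\kappa$ tends to zero.

## 5. Prices That Act Across Areas

### 5.1. Spillovers

Under local pricing, the platform can build reserves in all areas at once. With spillovers, a reserve in one area may come at the expense of a reserve in another.

**Theorem 2.** *For every $K>0$,*
$$\frac{2}{\sqrt K}\big(1-3K^{-1/4}\big)\le\rho(\mathcal S_K)\le\frac{2}{\sqrt{1+K}}.$$
*The upper bound holds with two periods, $\theta=0$, and $F$ the identity matrix, in each of the following subclasses:*

*(a) instances in which all cross effects $\partial\lambda_k/\partial s_i$, $k\ne i$, are nonpositive;*

*(b) for $K\ge2$, instances that satisfy (5) on the active areas of each period, with $C_1=1$ and $C_2=K$.*

The proof is in Appendix C. The lower bound is positive only for $K>81$. In that range, set
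$$\gamma:=K^{-1/4},\qquad \xi:=2/\sqrt K,\qquad P:=2+\xi K/4.$$

**Definition 4 (Diversified Reserve Policy).** In round $r$, let $M_i:=\delta\mu_i(0)$ and
$$\varphi_i(z):=\int_0^z\Big(1-\frac{v}{\xi KM_i}\Big)^+dv,$$
with $\varphi_i=0$ if $M_i=0$. Solve
$$\max\ \sum_i\big(Pm_i+\varphi_i(z_i)\big)\quad\text{s.t.}\quad(A,B)\in\mathcal K^r,\quad 0\le m\le B,\quad z\ge0,\quad m+z\le A. \tag{7}$$
Use the menu point $(1-\gamma)(A,B)+\gamma(0,M)$, where $(0,M)$ corresponds to zero multipliers. Make $(1-\gamma)m_i$ same-area matches in area $i$. Give $(1-\gamma)z$ drivers and $\gamma M$ customers to the plain ask rule with $\beta=(1-\gamma)\xi/\gamma$.

### 5.2. A Citywide Multiplier

Let $c_*:=\max_{\beta>0}(1-e^{-\beta})/(1+\beta)$. The maximizer $\beta_*=1.146\ldots$ solves $e^\beta=2+\beta$, and $c_*=e^{-\beta_*}=0.3178\ldots$.

**Theorem 3.** *$\rho(\mathcal C)=c_*$. The upper bound holds even when $\theta=0$, the responses are linear, and $F$ is a fixed zero–one matrix.*

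The proof is in Appendix D. The policy posts $s=1$ for the fraction $\beta_*/(1+\beta_*)\approx0.534$ of each round and $s=0$ for the remainder. Thus, in the worst case, nothing is gained by adapting the amount of surge to the current supply and demand curves.

## 6. Concluding Remarks

In a changing market, prices cannot replace forecasts, and full utilization can be far from the best forecast-free choice. How much a forecast is worth depends on how prices act. With local responses, a deliberate reserve secures more than 43% of the optimum for every $K$. With spillovers, even those that leave the static theory intact, the best guarantee vanishes like $2/\sqrt K$.

Several questions remain. Theorem 2 is sharp only as $K\to\infty$, and we have not determined $\rho(\mathcal S_K)$ for fixed $K$. Our hard instances use patient drivers and many areas, so a small city may admit better ratios. We have also not treated weighted objectives or several customer types per area.

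## Appendix A. Lemma Proofs

### A.1. Proof of Lemma 1

*Part 1.* Let $Q_i(t)$ be the number of idle drivers in area $i$. Driver arrivals, abandonments, and $(i,j)$ matches have intensities $n\lambda_i(s(t))$, $\theta_iQ_i(t-)$, and $n\mu_j(s(t))F_{ij}x_{ij}(t)$. Taking expectations shows that $q=\mathbf E[Q]/n\ge0$ solves (2) with rates $\mathbf E[(\lambda(s(t)),\mu(s(t)))]\in\mathcal K$ and offer fractions $\mathbf E[\mu_jx_{ij}]/\mathbf E[\mu_j]$, where $0/0=0$. In any period, these expectations depend only on the data revealed so far.

*Part 2.* Theorem 2 of Özkan and Ward (2020) states that if $x$ is a Borel simple function feasible for their CLP, then under randomized offers the scaled number of matches of each driver type converges almost surely to its fluid value. Apply it with the step-function rates $n\lambda_i(s(t))$ and $n\mu_j(s(t))$. ∎

### A.2. Proof of Lemma 2

Let round $r$ start at time $t_r$. During that round, (2) gives
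$$\frac{d}{dt}\Big(e^{\theta_i(t-t_r)}q_i\Big)=e^{\theta_i(t-t_r)}\Big(\lambda_i-\sum_j\mu_jF_{ij}x_{ij}\Big),\qquad 1\le e^{\theta_i(t-t_r)}\le e^\eta. \tag{A.1}$$

*Part 1.* Given a plan, integrate over round $r$ to define $A^r=\int\lambda$, $B^r=\int\mu$, and $Y_{ij}^r=e^{-\eta}\int\mu_jx_{ij}$. Then $(A^r,B^r)\in\mathcal K^r$, because menus are compact and convex. By (A.1),
$$0\le q_i(t_{r+1})\le\sigma_i^r\big(q_i(t_r)+e^\eta(A_i^r-Z_i^r)\big).$$
Induction gives $q_i(t_r)\le e^\eta Q_i^r$ and $Z_i^r\le Q_i^r+A_i^r$. The discrete plan is therefore feasible, and it has $e^{-\eta}$ times the original value.

*Part 2.* Write $(A^r,B^r)/\delta$ as a finite convex combination of points $(\lambda(s),\mu(s))$. Split the round into $L=\lceil1/\eta\rceil$ equal cycles, and in each cycle post these multipliers for the corresponding fractions of time. Make no offers in the first cycle. Afterward, use $x_{ij}=e^{-\eta}Y^r_{ij}/B^r_j$, with $0/0=0$.

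Each cycle brings $A_i^r/L$ drivers to area $i$, and each cycle after the first matches $e^{-\eta}Z_i^r/L$ drivers from that area. Suppose $q_i(t_r)\ge Q_i^r$. By (A.1), throughout cycle $l+1$,
$$e^{\theta_i(t-t_r)}q_i(t)\ge Q_i^r+\frac lL(A_i^r-Z_i^r)\ge0.$$
At the end of the round, the left side is at least $Q_i^r+A_i^r-Z_i^r$, so $q_i(t_{r+1})\ge Q_i^{r+1}$. The plan is feasible by induction, and it earns the fraction $(1-1/L)e^{-\eta}$ of the discrete value. ∎

### A.3. Proof of Lemma 3

We have $a_i^r\ge p_i^r$ and $a_i^r\ge\sigma_i^ra_i^{r+1}$, where $a=0$ after the last round. Hence
$$p_i^rZ_i^r\le a_i^r\big(A_i^r+Q_i^r-Q_i^{r+1}/\sigma_i^r\big)\le a_i^rA_i^r+a_i^rQ_i^r-a_i^{r+1}Q_i^{r+1}.$$
The last two terms telescope to zero over $r$. Moreover,
$$\sum_i(1-p_i^r)Z_i^r=\sum_{i,j}F_{ij}^r(1-p_i^r)Y_{ij}^r\le b^r\cdot B^r.$$
Adding the two bounds proves the lemma. ∎

### A.4. Proof of Lemma 4

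For each unit matched at ask $u$, credit $1-u$ to the batch and $C-1+u$ to the lot. The credits total $CX$.

*Batches.* Every match made by a batch satisfies $1-u\ge b^*/F_{ij}$, so its credit is at least $b^*D(b^*)$. If $b^*>\omega$, continuity gives $D(b^*)=m$. Whether or not $b^*>\omega$, the credit plus $\omega$ times the returned mass is therefore at least $mb^*$.

After the batch is served, no driver with $F_{ij}(1-u)>b^*$ remains, and no lot is deposited later in that round. Thus $b_j^r\le b^*$, and $mb^*\ge m\max\{\omega,b_j^r\}$.

*Lots.* Consider a lot deposited in area $i$ in round $r$, and suppose $a_i^r>y$. Choose $r'$ attaining the maximum in (6), and write $S=S_i(r,r')$ and $p=p_i^{r'}$, so that $p>y$.

Abandonment multiplies the density of the lot by a positive factor, and a batch removes everything below a threshold. Hence almost every ask level $u\in(y,p)$ was matched in full in one of the rounds $r,\dots,r'$. Its density at that time was at least $S\ell/(C-1+u)$. The credit of the lot is thus at least
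$$S\ell(p-y)\ge\ell(Sp-y)=\ell(a_i^r-y).\qquad∎$$

### A.5. Proof of Lemma 5

Choose the ordering uniformly at random, and fix $k\in\{0,\dots,h\}$. The last $k$ areas of the ordering start with at most $Qk/h$ drivers in expectation.

The other areas can be used only in periods $l$ with $v:=|G_l|>k$. The decisions in such a period are determined by $G_1,\dots,G_l$. Given these sets, each area of $G_l$ lies outside the last $k$ with probability $1-k/v$. With $\beta:=Q/(hD)$, the expected number of matches is therefore at most
$$\frac{Qk}{h}+D\sum_{v=k+1}^h\Big(1-\frac kv\Big)\le D(h-k)+Dk\Big(\beta-\ln\frac{h+1}{k+1}\Big).$$
Take $k=\big(\lfloor(h+1)e^{-\beta}\rfloor-1\big)^+$. The last term is then nonpositive, and $k\ge he^{-\beta}-2$. Some ordering gives no more than the mean. ∎

## Appendix B. Proofs of Proposition 1 and Theorem 1

In all constructions below, $\theta=0$. Rates and off-diagonal acceptance probabilities that are not specified are zero.

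### B.1. Proof of Proposition 1

In each period and area, take $s_i=1$ if $\lambda_i(1)\le\mu_i(1)$. Otherwise, take $s_i$ with $\lambda_i(s_i)=\mu_i(s_i)$, which exists by continuity. In the second case, Assumption 1 gives
$$\lambda_i(1)\le\lambda_i(s_i)+K\mu_i(s_i)=(1+K)\lambda_i(s_i).$$
In both cases, every arriving driver can be matched at once within the area, which gives at least $\kappa\lambda_i(1)$ matches. The optimum $V(I)$ is at most the sum of $\lambda_i(1)$ over areas and periods.

For the converse, take one area. Let $(\lambda,\mu)=(Ks,1-s)$ in period 1 and $(\lambda,\mu)=(0,K(1-s))$ in period 2. Then $V=K$. A plan with $q\equiv0$ has $\lambda(t)\le\mu(t)=1-\lambda(t)/K$ almost everywhere in period 1, so it makes at most $K\kappa$ matches there. It makes none in period 2. ∎

### B.2. The Guarantee of the Reserve Policy

Write $c=c_K$ and $C=1/c$. Equation (1) and the inequality $e^{c-1}\ge c$ give
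$$R(\kappa)=-\ln\big(1-c(1-\kappa)\big)=1-c,\qquad C\ge2-\kappa. \tag{B.1}$$

*Step 1: The interpolant exists.* If $M=0$, there are no groups. Otherwise, interpolate $f$ at $0$ and at $d_l=(1-\eta)^lM$ for $l=0,\dots,L$. For $d\in[d_{l+1},d_l]$, concavity and monotonicity give
$$g(d)\ge f(d_{l+1})\ge(1-\eta)f(d_l)\ge(1-\eta)f(d).$$
Because $f'(0+)\le K$ is finite, we can choose $L$ with $f(d_L)/d_L\ge(1-\eta)f'(0+)$. This gives the same bound on $[0,d_L]$.

*Step 2: The policy is feasible.* All floors lie in $[\kappa,1]$, because $1-\kappa\le k\le K$ in case 1. Thus $0\le R(y)\le1-c$.

Suppose the policy exchanges $d$ customers in total in an area. The slopes of $g$ are nonincreasing, so the policy counts on at most $g(d)\le f(d)$ drivers. Some menu point provides at least that many drivers and at least $M-d$ customers. Any surplus is ignored. All decisions for a round can be computed at its start.

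*Step 3: A bound on $W$.* For $(A,B)\in\mathcal K_i^r$ and $a,b\ge0$,
$$(1-\eta)(aA+bB)\le a\,g(M-B)+bB\le\sum m\max\{ka,b\},$$
where the sum is over the groups of that area and round. By Lemma 3,
$$(1-\eta)W\le\sum_{\text{all groups}}m\max\{ka_i^r,b_i^r\}. \tag{B.2}$$

*Step 4: Each group covers its term.* Multiply the policy's total number of matches by $C$. In case 2, clearing a returned customer contributes exactly $\omega$. By Lemma 4, the total is therefore at least the sum over groups of
$$\begin{cases}m\Big[\dfrac{Ck}{1+k}\big(1-R(y)\big)+k(a_i^r-y)^+\Big]&\text{in case 1},\\[2mm] m\max\{\omega,b_i^r\}&\text{in case 2}.\end{cases} \tag{B.3}$$

In case 2, (B.1) gives $C\ge1+k$, so $\omega\ge k\ge ka_i^r$. The group covers its term in (B.2).

In case 1, we use the inequality
$$C\big(1-R(y)\big)\ge y+1-\kappa,\qquad \kappa\le y\le1.$$
It holds because both sides equal one at $y=\kappa$, and the left side has derivative $C/(C-1+y)\ge1$. Since $y+1-\kappa=(1-\kappa)(1+k)/k$, the bracket in (B.3) is at least
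$$1-\kappa+k(a_i^r-y)^+=\max\{1-\kappa,\ ka_i^r\}.$$
Every ask is at least $\kappa$, so $b_i^r\le1-\kappa$. This group also covers its term.

The policy thus makes at least $(1-\eta)cW$ matches. Applying Lemma 2 and letting $\eta\to0$ gives $\rho(\mathcal L_K)\ge c$.

### B.3. The Upper Bound

Take one block $G$ of $h$ areas, with its hubs, and let $T=h+1$. In period 1, each $i\in G$ has $\lambda_i=Ks_i$ and $\mu_i=1-s_i$. There are two kinds of continuation.

- In the *quiet instance*, nothing else arrives. Posting $s_i=\kappa$ shows that $V\ge hK\kappa$.
- In a *rush instance*, a rush on $G$ follows, and the active hub $j$ has demand $K(1-s_j)$. Posting multipliers of one in period 1 and zero afterward shows that $V\ge hK$.

These instances belong to $\mathcal L_K$ and have the additional properties stated in the theorem.

A forecast-free policy acts identically in period 1 of all these instances. Suppose it obtains $A$ drivers and makes $z=hK\kappa v$ matches in that period. It receives $h-A/K$ customers, so $z\le h-A/K$. Its remaining stock satisfies
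$$0\le A-z\le hK-(1+K)z=hK(1-v).$$
Its ratio on the quiet instance is at most $v$. By Lemma 5 with $D=K$, its ratio on some rush instance is at most $\psi(v)+2/h$, where
$$\psi(v):=\kappa v+1-e^{v-1}.$$
Equation (1) says that $\psi(c)=c$. For $v\ge c$, we have $e^{v-1}\ge1-c(1-\kappa)\ge\kappa$, so $\psi'(v)\le0$. Hence either $v\le c$ or $\psi(v)\le c$. It follows that $\rho(\mathcal L_K)\le c+2/h$ for every $h$. ∎

## Appendix C. Proof of Theorem 2

### C.1. The Guarantee of the Diversified Reserve Policy

Assume $K>81$. The following lemma shows that one reserve covers every alternative choice of prices, up to an error paid for by immediate matches.

**Lemma C.1.** *Let $(A,B,m,z)$ solve (7). For all $(A^*,B^*)\in\mathcal K^r$ and $a\in[0,1]^N$,*
$$a\cdot A^*\le\frac{a\cdot z}{\xi}+\frac{P}{1-\xi}\sum_im_i.$$

**Proof.** By linearity, we may assume $A^*=\delta\lambda(s)$ for some $s$. Put
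$$w_i:=\varphi_i'(z_i)\in[0,1],\qquad E:=\{i:z_i>\xi A_i^*\}.$$
Let $s'$ be $s$ with the coordinates in $E$ set to zero, and let $(A',B')=\delta(\lambda(s'),\mu(s'))$.

By (4), the derivative of $\sum_{k\notin E}w_k\lambda_k$ in a coordinate $i\in E$ is at most $-\partial\mu_i/\partial s_i$. Lowering these coordinates one at a time gives
$$\sum_{k\notin E}w_kA_k'\ge\sum_{k\notin E}w_kA_k^*-\sum_{i\in E}M_i. \tag{C.1}$$

Define $(m_i',z_i')=(M_i,-M_i)$ for $i\in E$ and $(m_i',z_i')=(0,A_i')$ for $i\notin E$. The point $(A',B',m',z')$ satisfies every constraint of (7) except $z'\ge0$ on $E$. Since $z_i>0$ on $E$, a small step from the optimum toward this point is feasible. The directional derivative of the objective is therefore nonpositive, that is,
$$\sum_{i\in E}(P-w_i)M_i+\sum_{k\notin E}w_kA_k'\le P\sum_im_i+\sum_iw_iz_i. \tag{C.2}$$

For $i\in E$, the formula for $\varphi_i'$ gives $w_iz_i\le\xi KM_i/4=(P-2)M_i$. For $i\notin E$, we have $w_iz_i\le\xi w_iA_i^*$. Substitute these bounds and (C.1) into (C.2), and use $w_i\le1$. The terms in $M_i$ cancel, which leaves
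$$(1-\xi)\sum_{k\notin E}w_kA_k^*\le P\sum_im_i. \tag{C.3}$$

On $E$, we have $A_i^*\le z_i/\xi$. Off $E$, we have $(1-w_i)A_i^*\le z_i/\xi$. Indeed, $A_i^*\le KM_i$ by (3), and $1-w_i\le z_i/(\xi KM_i)$ whenever $M_i>0$. Therefore
$$a\cdot A^*\le a\cdot z/\xi+\sum_{k\notin E}w_kA_k^*,$$
and (C.3) completes the proof. ∎

Let $a$ and $b$ be generated by the policy's ask rule, and set
$$U_1:=\sum_r\big(a^r\cdot z^r/\xi+b^r\cdot M^r\big),\qquad U_2:=\frac{P}{1-\xi}\sum_{r,i}m_i^r.$$
Every menu point has $B^*\le M^r$, so Lemmas 3 and C.1 give $W\le U_1+U_2$.

By Corollary 1, the ask rule makes at least $\gamma(1-e^{-\beta})U_1$ matches. The policy makes a further $(1-\gamma)(1-\xi)U_2/P$ same-area matches.

We have $\xi=2\gamma^2$, $\beta=2\gamma(1-\gamma)$, $P=(1+2\xi)/\xi$, and $\gamma<1/3$. Hence
$$\gamma(1-e^{-\beta})\ge\gamma\beta(1-\beta/2)\ge\xi(1-\gamma)^2\ge\xi(1-3\gamma)$$
and
$$\frac{(1-\gamma)(1-\xi)}{P}\ge\xi(1-\gamma)(1-3\xi)\ge\xi(1-\gamma-6\gamma^2)\ge\xi(1-3\gamma).$$
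The policy earns at least $\xi(1-3\gamma)W$. Lemma 2 now gives the lower bound in the theorem.

### C.2. The Upper Bound

Let $h=\lceil\kappa^{-1/2}\rceil$, and let $F$ be the identity matrix. In period 1, areas $1,\dots,h$ have $\mu_i=1-s_i$. Their supply functions, constructed below, satisfy
$$\lambda_i(s)\le Ks_i,\qquad\sum_i\lambda_i(s)\le K,\qquad\max_s\lambda_i(s)=K. \tag{C.4}$$
No other area has drivers. In period 2, one area $i\le h$ has demand $K(1-s_i)$, and no drivers arrive. Whichever area this is, $V\ge K$.

Fix a forecast-free policy. In period 1, the driver and customer totals of area $i\le h$ satisfy $A_i\le K(1-B_i)$. The area therefore makes at most $\min\{A_i,B_i\}\le K\kappa$ matches, and the total number of matches is some $z\le hK\kappa$.

At most $K-z$ drivers remain, so one of the $h$ areas holds at most $(K-z)/h$. Place the demand of period 2 there. The ratio is at most
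$$\frac{z+(K-z)/h}{K}\le(h-1)\kappa+\frac1h\le2\sqrt\kappa.$$

It remains to realize (C.4) in the two subclasses.

*Subclass (a).* Let
$$\lambda_i(s)=Ks_i\int_0^1\prod_{k\ne i}(1-vs_k)\,dv.$$
This describes a pool of drivers, each of whom notices the surge in area $k$ independently with probability $s_k$ and goes to a uniformly chosen area among those noticed. Own derivatives lie in $[0,K]$, and cross derivatives are nonpositive. The total supply is $K(1-\prod_k(1-s_k))\le K$. Finally, $\lambda_i=K$ when $s_i=1$ and all other multipliers vanish.

*Subclass (b).* Add $L$ areas that have no drivers and that have demand $2(1-s_j)$ in period 1. Let $\bar s$ be the average of their multipliers. Choose smooth functions $\chi_1,\dots,\chi_h:[0,1]\to[0,1]$ with disjoint supports, each attaining the value one, and set
$$\lambda_i(s)=Ks_i\chi_i(\bar s),\qquad i\le h.$$
Then (C.4) holds. The first $h$ multipliers have no cross effects. For an added area, the absolute cross effects sum to at most $K\max_i\|\chi_i'\|_\infty/L$, which is at most one when $L$ is large. Thus (5) holds on the active areas with $C_1=1$ and $C_2=K$. ∎

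## Appendix D. Proof of Theorem 3

### D.1. The Guarantee

Let $\beta=\beta_*$. In round $r$, put $\Lambda^r=\delta\lambda(1)$ and $M^r=\delta\mu(0)$. Post $s=1$ for the fraction $\beta/(1+\beta)$ of the round and $s=0$ for the rest. This yields at least $\beta\Lambda^r/(1+\beta)$ drivers and at least $M^r/(1+\beta)$ customers. By Corollary 1, the plain ask rule makes at least
$$\frac{1-e^{-\beta}}{1+\beta}\sum_r\big(a^r\cdot\Lambda^r+b^r\cdot M^r\big)$$
matches. By monotonicity, every menu point satisfies $A\le\Lambda^r$ and $B\le M^r$. The sum is therefore at least $W$ by Lemma 3, and Lemma 2 gives $\rho(\mathcal C)\ge c_*$.

### D.2. The Upper Bound

In this construction, every period of a rush also offers a much larger supply elsewhere. A policy that keeps surging loses the rush. A policy that surges less is confronted with a new rush, aimed at the supply it passed up.

Fix $h\ge2$ and $T=1+h^2$. Take $T$ disjoint blocks of $h$ areas, each with its hubs. For $d\ge0$, say that period $\tau$ has *level $d$* if:

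- each area in block $\tau$ has supply $h^{d+1}s$; and
- for $d\ge1$, one hub has demand $h^d(1-s)$, while for $d=0$ there is no demand.

The responses are linear. If a plan has average multiplier $x$ in such a period, block $\tau$ receives $h^{d+2}x$ drivers in total. For $d\ge1$, the hub receives $h^d(1-x)$ customers.

Fix a forecast-free policy, and begin with one period of level 0. We extend the instance in stages $d=1,2,\dots$. At the start of stage $d$, the latest period has level $d-1$. Let $G$ be its block and $x_d$ the policy's average multiplier in it. Consider the $h!$ rushes on $G$ that consist of periods of level $d$.

*Case 1.* In some period of one of these rushes, the policy's average multiplier is below $x_d-1/h$. Append that rush up to and including that period, and begin stage $d+1$. Then $x_{d+1}<x_d-1/h$.

*Case 2.* There is no such period. The construction stops at this stage.

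Since every $x_d$ lies in $[0,1]$, case 2 occurs at some stage $d\le h$. Put $x=x_d$ and $\zeta=1-x+1/h\in(0,2]$. The block $G$ holds at most $h^{d+1}x$ drivers, and every period of every rush brings at most $h^d\zeta$ customers. By Lemma 5, some rush gives the policy at most
$$h^{d+1}\zeta\big(1-e^{-x/\zeta}\big)+4h^d$$
matches. The definition of $c_*$ gives
$$\zeta\big(1-e^{-x/\zeta}\big)\le c_*(\zeta+x)=c_*(1+1/h).$$
Append this rush, and leave the remaining periods inactive.

The earlier stages contain at most $\sum_{l=1}^{d-1}h\cdot h^l\le2h^d$ customers. The policy therefore makes at most $c_*h^{d+1}+7h^d$ matches in total. A clairvoyant plan posts $s=1$ in the period that supplies $G$ and $s=0$ during the final rush, so $V\ge h^{d+1}$. Hence $\rho(\mathcal C)\le c_*+7/h$ for every $h\ge2$. ∎

## References

Abolhassani M, Esfandiari H, Nazari Y, Sivan B, Teng Y, Thomas C (2021) Online allocation and display ads optimization with surplus supply. Preprint, arXiv:2107.06980.

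Bimpikis K, Candogan O, Saban D (2019) Spatial pricing in ride-sharing networks. *Oper. Res.* 67(3):744–769.

Buchbinder N, Jain K, Naor J (2007) Online primal-dual algorithms for maximizing ad-auctions revenue. *Proc. Eur. Sympos. Algorithms*, 253–264.

Devanur NR, Jain K, Kleinberg RD (2013) Randomized primal-dual analysis of RANKING for online bipartite matching. *Proc. ACM-SIAM Sympos. Discrete Algorithms*, 101–107.

Eden A, Feldman M, Fiat A, Segal K (2021) An economics-based analysis of RANKING for online bipartite matching. *Proc. Sympos. Simplicity in Algorithms*, 107–110.

Feng Y, Niazadeh R, Saberi A (2022) Two-stage stochastic matching and pricing with applications to ride hailing. Preprint, arXiv:2210.11648.

Fiat A, Mansour Y, Shultz L (2018) Flow equilibria via online surge pricing. Preprint, arXiv:1804.09672.

Kalyanasundaram B, Pruhs KR (2000) An optimal deterministic algorithm for online b-matching. *Theoret. Comput. Sci.* 233(1–2):319–325.

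Kang S, Liu Z, Udwani R (2025) A black-box approach for exogenous replenishment in online resource allocation. Preprint, arXiv:2507.14812.

Kanoria Y, Qian P (2024) Blind dynamic resource allocation in closed networks via mirror backpressure. *Management Sci.* 70(8).

Karp RM, Vazirani UV, Vazirani VV (1990) An optimal algorithm for on-line bipartite matching. *Proc. ACM Sympos. Theory Comput.*, 352–358.

Ma H, Fang F, Parkes DC (2018) Spatio-temporal pricing for ridesharing platforms. Preprint, arXiv:1801.04015.

Mehta A, Saberi A, Vazirani U, Vazirani V (2007) AdWords and generalized online matching. *J. ACM* 54(5):22.

Özkan E (2020) Joint pricing and matching in ride-sharing systems. *Eur. J. Oper. Res.* 287(3):1149–1160.

Özkan E, Ward AR (2020) Dynamic matching for real-time ride sharing. *Stochastic Systems* 10(1):29–70.

Varma SM, Bumpensanti P, Maguluri ST, Wang H (2023) Dynamic pricing and matching for two-sided queues. *Oper. Res.* 71(1):83–100.

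Wang Y, Wong SC (2015) Two-sided online bipartite matching and vertex cover: Beating the greedy algorithm. *Proc. Internat. Colloq. Automata Languages Programming*, 1070–1081.

Xu P (2024) Tight competitive and variance analyses of matching policies in gig platforms. Preprint, arXiv:2401.13842.
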